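# Sharp Limits of Parametric Analysis in Fully Convex Problems of Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fully convex problem of Bolza with a coercive initial cost and a finite terminal cost that is smooth in a parameter vector and in the horizon, the optimal value is known to be locally Lipschitz continuous and semidifferentiable. We determine exactly which functions of each argument occur: the upper-$\mathcal C^1$ functions of the parameter vector, and the semismooth functions of the horizon. If the terminal cost is instead lower-$\mathcal C^2$ in all its arguments, semidifferentiability survives wherever the total cost grows quadratically away from the optimal terminal state. The exponent 2 is critical. For every $r>2$, in a large enough state dimension, every locally Lipschitz function is such an optimal value function with growth of order $r$.

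**Key words:** Bolza problems, Convex analysis, Growth conditions, Hamilton–Jacobi theory, Semidifferentiability, Semismoothness, Value functions

## 1. Introduction

Many questions of sensitivity in optimal control concern a family of generalized problems of Bolza,

$$\mathcal P(\pi,\tau)\qquad \text{minimize}\quad g(x(0))+\int_0^\tau L(x(t),\dot x(t))\,dt+h(\pi,\tau,x(\tau)),$$

posed over absolutely continuous arcs in $\mathbb R^n$. The parameter $\pi$ lies in a nonempty open set $O\subset\mathbb R^d$. We write $z=(\pi,\tau)\in Z:=O\times(0,\infty)$ and denote the optimal value by $p(z)$. Rockafellar [13] analyzed $p$ under the following conditions.

**Basic Assumptions (A).**

- (A0), (A1) *Both $g$ and $L$ are proper, lsc and convex.*
- (A2) *For some constant $c$, every $x$ admits a $v$ with $L(x,v)<\infty$ and $|v|\le c(1+|x|)$.*
- (A3) *$L(x,v)\ge\Theta(\max\{0,|v|-c|x|\})-c|x|$ for some constant $c$ and some proper, nondecreasing, coercive $\Theta$.*
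- (A4) *$h(z,\cdot)$ is finite and convex for each $z\in Z$.*
- (A5) *$g$ is coercive, i.e., $g(x)/|x|\to\infty$ as $|x|\to\infty$.*
- (A6) *$\nabla_z h(z,\xi)$ exists and is continuous in $(z,\xi)$.*

He proved that $p$ is locally Lipschitz continuous and semidifferentiable. For a locally Lipschitz function, semidifferentiability means that all one-sided directional derivatives $dp(z)(z')$ exist. We ask how much this conclusion can be strengthened, and how much of it remains without (A6).

The analysis passes through the Hamiltonian $H(x,y)=\sup_v\{v\cdot y-L(x,v)\}$ and the function

$$V(\tau,\xi)=V_\tau(\xi)=\inf\Big\{g(x(0))+\int_0^\tau L(x,\dot x)\,dt\ \Big|\ x(\tau)=\xi\Big\}.$$

We use the following facts from [15, Theorems 2.1, 2.3, 2.4, 6.3 and Corollary 7.7]. The function $H$ is finite, concave in $x$ and convex in $y$, hence locally Lipschitz. Each $V_\tau$ is proper, lsc, convex and coercive, and $V_\tau$ is epi-continuous in $\tau$. If $\eta\in\partial V_\tau(\xi)$, then some solution of

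$$\dot x\in\partial_yH(x,y),\qquad \dot y\in\partial_x[-H](x,y)\tag{1}$$

on $[0,\tau]$ ends at $(\xi,\eta)$, and its component $x(\cdot)$ attains $V(\tau,\xi)$.

By definition,

$$p(z)=\inf_\xi f(z,\xi),\qquad f(z,\xi):=V(\tau,\xi)+h(z,\xi).\tag{2}$$

Call $(\xi,\eta)$ an *optimal pair* at $z$ if $\eta\in\partial V_\tau(\xi)$ and $-\eta\in\partial_\xi h(z,\xi)$. The minimizers in (2) are exactly the first components of optimal pairs.

Suppose that (A0)–(A5) hold and $h$ is locally Lipschitz, as it is under (A6) [13, Proposition 2]. Then *optimal pairs exist, are locally bounded in $z$, and form a closed graph*. Indeed, locally uniformly in $z$, the function $V_\tau$ dominates every multiple of $|\xi|$ up to a constant [13, (25)], and $h(z,\xi)\ge-C(1+|\xi|)$. Moreover $p$ is locally bounded above, by epi-continuity. This gives existence and bounds $\xi$, and then $\eta$. Closedness follows from Attouch's theorem [14, 12.35].

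A function is *upper-$\mathcal C^1$* if it is locally the minimum of a compactly indexed family of functions whose values and gradients are jointly continuous [14, 10.29]. Let $\bar\partial$ denote Clarke's generalized gradient. A locally Lipschitz function $\varphi$ is *semismooth* [12] if, for all $z$ and $z'$,

$$v_k\cdot z'\to d\varphi(z)(z')\quad\text{whenever}\quad t_k\searrow0,\ \ z_k'\to z',\ \ v_k\in\bar\partial\varphi(z+t_kz_k').$$

In one variable, this says that $\varphi$ is the primitive of a *regulated* function, one with finite one-sided limits everywhere.

Theorems 1–3 show that, under (A), the functions $p(\cdot,\tau)$ are exactly the upper-$\mathcal C^1$ functions, and the functions $p(\pi,\cdot)$ are exactly the semismooth functions. The substance lies in the converse directions. There $g$ and $L$ are fixed in advance, and we make essential use of the dependence of $h$ on $\pi$ or $\tau$ that (A6) allows. We treat the two arguments separately and do not characterize the joint dependence.

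We then turn to a nonsmooth substitute for (A6).

**Alternative Assumption.**

- (A6′) *$h$ is lower-$\mathcal C^2$ on $Z\times\mathbb R^n$. Equivalently [14, 10.33], near each point $h+M|(z,\xi)|^2$ is convex for some $M$.*

This retains three properties that [13, Proposition 2] derives from (A6): $h$ is locally Lipschitz, semidifferentiable and subdifferentially regular [14, 10.31]. We say there is *growth of order $r$* at $\bar z$ if, for some minimizer $\bar\xi$ in (2) and some $c>0$,

$$f(\bar z,\xi)\ge p(\bar z)+c|\xi-\bar\xi|^r\quad\text{for all }\xi\text{ near }\bar\xi.\tag{3}$$

Under (A0)–(A5) and (A6′), Theorem 4 gives semidifferentiability, with a formula, when $r=2$. Theorem 5 shows that for any $r>2$ nothing beyond local Lipschitz continuity remains once $n$ is large enough.

Earlier work has mostly sought sufficient conditions for regularity. Goebel [9] treats value functions of convex control problems. Directional derivatives of optimal values are studied in [4, 6, 7], chiefly for smooth data, and the upper-$\mathcal C^1$ half of Theorem 1 is a standard observation of that kind. Objectives satisfying (A4) and (A6′) arise in bilevel programming, where Gao, Ye, Yin, Zeng and Zhang [8] show that a sufficiently strong proximal term makes the value weakly convex. Theorems 4 and 5 concern the value without that term. A related question, about diagonal traces of separately convex functions, is studied in [10].

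## 2. Main Developments

The only dynamical information we need is a comparison between neighboring horizons.

**Proposition 1** (change of horizon). *Assume (A0)–(A3). For each $R>0$ there are $C,\delta>0$ with the following property. Let $\eta_2\in\partial V_{\tau_2}(\xi_2)$, let $|\xi_2|,|\eta_2|,|\eta_1|\le R$, and let $\tau_1,\tau_2>0$ satisfy $|\tau_2-\tau_1|\le\delta$. Then some $\xi'$ with $|\xi'-\xi_2|\le C|\tau_2-\tau_1|$ satisfies*

$$V(\tau_2,\xi_2)\ge V(\tau_1,\xi')+\eta_1\cdot(\xi_2-\xi')-(\tau_2-\tau_1)H(\xi_2,\eta_1)-C|\tau_2-\tau_1|^2.\tag{4}$$

*If $\eta_1\in\partial V_{\tau_1}(\xi_1)$, then (4) also holds with $\xi_1$ in place of $\xi'$.*

*Proof.* If $\tau_1\le\tau_2$, take a solution of (1) that ends at $(\xi_2,\eta_2)$ and attains $V(\tau_2,\xi_2)$. Then

$$V(\tau_2,\xi_2)\ge V(\tau_1,x(\tau_1))+\int_{\tau_1}^{\tau_2}\big[\eta_1\cdot\dot x-H(x,\eta_1)\big]\,dt,\tag{5}$$

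because the integrand is at most $L(x,\dot x)$.

If $\tau_1>\tau_2$, solve $\dot x\in\partial_yH(x,\eta_1)$ forward from $x(\tau_2)=\xi_2$. The right side is upper semicontinuous with nonempty compact convex values, so a local solution exists [2, Chapter 2]. The integrand in (5) now equals $L(x,\dot x)$, and (5) follows by concatenating arcs.

In both cases the velocities are bounded on bounded sets. For small $\delta$, the arc therefore exists between $\tau_1$ and $\tau_2$, and its speed there is bounded in terms of $R$. Take $\xi'=x(\tau_1)$ and use the Lipschitz continuity of $H$ to get (4). The last assertion follows from the subgradient inequality for $V_{\tau_1}$. □

**Theorem 1** (necessary properties of the value function). *Under (A), $p$ is semismooth on $Z$, and $p(\cdot,\tau)$ is upper-$\mathcal C^1$ on $O$ for each $\tau$.*

*Proof.* Put $A(z,\xi,\eta)=\nabla_zh(z,\xi)-(0,H(\xi,\eta))$, a continuous function. By [13, Theorem 2], $\bar\partial p(z)$ lies in the convex hull of the vectors $A(z,\xi,\eta)$ with $(\xi,\eta)$ optimal at $z$.

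Let $(\xi_i,\eta_i)$ be optimal at points $z_i$ near $\bar z$, for $i=1,2$. By (A4) and (A6),

$$h(z_2,\xi_2)\ge h(z_1,\xi_1)-\eta_1\cdot(\xi_2-\xi_1)+\nabla_zh(z_1,\xi_2)\cdot(z_2-z_1)-o(|z_2-z_1|),$$

with a uniform error term. Adding (4), with $\xi_1$ in place of $\xi'$, gives

$$p(z_2)-p(z_1)\ge A(z_1,\xi_2,\eta_1)\cdot(z_2-z_1)-o(|z_2-z_1|).\tag{6}$$

Now let $z_k=\bar z+t_kz_k'$ with $t_k\searrow0$ and $z_k'\to z'$, and let $(\xi_k,\eta_k)$ be optimal at $z_k$. Every subsequence has a further subsequence on which these pairs tend to an optimal pair $(\bar\xi,\bar\eta)$ at $\bar z$. Applying (6) to $\bar z$ and $z_k$ in both orders, we obtain along it

$$dp(\bar z)(z')=A(\bar z,\bar\xi,\bar\eta)\cdot z'=\lim A(z_k,\xi_k,\eta_k)\cdot z'.$$

Thus $A(z_k,\xi_k,\eta_k)\cdot z'\to dp(\bar z)(z')$ for every choice of optimal pairs. The convergence passes to convex hulls, which proves semismoothness.

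For fixed $\tau$, the function $p(\cdot,\tau)$ is locally the minimum of $\alpha+h(\cdot,\tau,\xi)$ over $(\xi,\alpha)$ in a compact part of the epigraph of $V_\tau$. Hence it is upper-$\mathcal C^1$. □

For the converses we must construct terminal costs. A maximum of functions that are affine in $\xi$ and smooth in $z$ satisfies (A4), but in general not (A6). The next result smooths such a maximum in $z$ while keeping its convexity in $\xi$ and its values at prescribed points. It is in the spirit of Ilmanen's insertion lemma (see [5]) and of convex Whitney extension [3].

**Proposition 2** (convex interpolation with smooth parameter dependence). *Let $U$ be an open subset of a Euclidean space. For each $z\in U$, let $\xi_z\in\mathbb R^n$ be a point and $\ell_z$ an affine function on $\mathbb R^n$, with $\xi_z$ and the coefficients of $\ell_z$ locally bounded in $z$. Suppose that*

$$\ell_z(\xi_{z'})\le\ell_{z'}(\xi_{z'})+o(|z'-z|),\tag{7}$$

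*uniformly for $z,z'$ in compact subsets of $U$. Then there is a continuous $h$ on $U\times\mathbb R^n$, convex in $\xi$ and with $\nabla_zh$ jointly continuous, such that*

$$h(z,\cdot)\ge\ell_z\quad\text{and}\quad h(z,\xi_z)=\ell_z(\xi_z)\qquad\text{for all }z\in U.\tag{8}$$

*Proof.* It suffices to achieve (8) for $z$ in a given compact set $C\subset U$. All the required properties survive when such functions are combined by a smooth, locally finite partition of unity in $z$.

On $C$, the error in (7) is at most $|z'-z|\,\omega(|z'-z|)$ for some continuous, strictly increasing $\omega$ with $\omega(0)=0$. Put $\psi(v)=\int_0^{2|v|}\omega(t)\,dt$. This function is $\mathcal C^1$ and positive for $v\ne0$, and $\psi(0)=0$, $\nabla\psi(0)=0$. Let $S$ be the closure of $\{(z,\ell_z)\mid z\in C\}$, a compact set whose elements we write as $s=(z_s,\ell_s)$. By continuity,

$$\ell_s(\xi_z)-\psi(z-z_s)\le\ell_z(\xi_z)\qquad(s\in S,\ z\in C).\tag{9}$$

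Choose a sequence $(e_j)$ dense in the unit ball of $\mathcal C(S)$, and put

$$Q(\nu)=\sum_{j\ge1}2^{-j}\Big(\int e_j\,d\nu\Big)^2.$$

On the nonnegative measures of mass at most 1, $Q$ is weak\* continuous and strictly convex, and

$$Q(\nu')-Q(\nu)\le2(\nu'-\nu)(S)\quad\text{when }\nu\le\nu'.\tag{10}$$

Let $\mathcal M$ consist of the sequences $\mathbf m=(\mu,\nu_1,\nu_2,\dots)$ in which $\mu$ is a probability measure on $S$ and $0\le\nu_k\le\mu$. This set is convex, and it is compact and metrizable in the product weak\* topology. Define $h(z,\xi)=\max_{\mathbf m\in\mathcal M}J(z,\xi,\mathbf m)$, where

$$J=\int\big[\ell_s(\xi)-2\psi(z-z_s)\big]d\mu(s)+\sum_{k\ge1}\Big[2^{-k}\int\psi(z-z_s)\,d\nu_k(s)-4^{-k}Q(\nu_k)\Big].$$

Both $J$ and $\nabla_zJ$ are jointly continuous, and $J$ is affine in $\xi$. So $h$ is continuous, and convex in $\xi$. Moreover,

$$\max_{s\in S}\big[\ell_s(\xi)-2\psi(z-z_s)\big]\le h(z,\xi)\le\max_{s\in S}\big[\ell_s(\xi)-\psi(z-z_s)\big].$$

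The left inequality comes from point masses $\mu$ with all $\nu_k=0$, and the right one from $\nu_k\le\mu$. Together with (9), they give (8) on $C$.

It remains to prove smoothness. Fix $(z,\xi)$. By the strict convexity of $Q$, all maximizers share the same $\nu_k$ for each $k$. We claim that every maximizer has

$$\nu_k=\mu\quad\text{on}\quad S_k:=\{s\mid\psi(z-z_s)>2^{1-k}\}.$$

Otherwise, add to $\nu_k$ the restriction of $\mu-\nu_k$ to $S_k$, which has some mass $a>0$. The integral term gains more than $2\cdot4^{-k}a$. By (10), the quadratic term loses at most $2\cdot4^{-k}a$. This contradicts maximality.

Hence all maximizers have the same $\mu$ on $\bigcup_kS_k=\{s\mid z_s\ne z\}$. On the rest of $S$ we have $\nabla\psi(z-z_s)=0$. Therefore $\nabla_zJ(z,\xi,\mathbf m)$ is the same for all maximizers. By Danskin's theorem [7], $h$ is differentiable in $z$ with this gradient. The gradient is continuous in $(z,\xi)$ because $\mathcal M$ is compact and limits of maximizers are maximizers. □

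Let $B$ be the closed unit ball and $\delta_B$ its indicator function. We shall repeatedly use the data

$$g=\delta_B,\qquad L(x,v)=\tfrac12|v|^2.\tag{11}$$

They satisfy (A0)–(A3) and (A5), and $V_\tau$ is nonnegative and vanishes on $B$. Hence $p(z)=\min h(z,\cdot)$ whenever this minimum over $\mathbb R^n$ is attained in $B$.

**Theorem 2** (exact dependence on the parameter vector). *A function $\varphi:O\to\mathbb R$ has the form $p(\cdot,\tau)$ for a problem satisfying (A) if and only if it is upper-$\mathcal C^1$. In that case one can have $p(\pi,\tau)\equiv\varphi(\pi)$ with the data (11) and $n=d$. No smaller $n$ suffices for all such $\varphi$.*

*Proof.* Necessity is in Theorem 1. Let $\varphi$ be upper-$\mathcal C^1$, and select $a(\pi)\in\bar\partial\varphi(\pi)$. In any local representation of $\varphi$ as a minimum, $a(\pi)$ is a convex combination of active gradients [14, 10.31]. So $a$ is locally bounded and, uniformly on compact sets,

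$$\varphi(\pi)\le\varphi(\pi')+a(\pi')\cdot(\pi-\pi')+o(|\pi-\pi'|).\tag{12}$$

The construction uses only these two properties and the continuity of $\varphi$.

Take a locally finite partition of unity $(\chi_j)_{j\ge1}$ on $O$ by smooth, compactly supported functions. Put $\kappa=\sum_j\varepsilon_j\chi_j$, with $\varepsilon_j>0$ so small that $\varepsilon_j|\chi_ja+\varphi\nabla\chi_j|\le2^{-j}$. Then $\varphi_0=\kappa\varphi$ satisfies (12) with $a_0=\kappa a+\varphi\nabla\kappa$, and $a_0$ takes its values in $B$.

Set $\xi_\pi=a_0(\pi)$ and $\ell_\pi(\xi)=\varphi_0(\pi)-\pi\cdot\xi$. Condition (7) is precisely (12) for $\varphi_0$. Let $h_0$ be given by Proposition 2, and define

$$h(\pi,\tau,\xi)=\big[\pi\cdot\xi+h_0(\pi,\xi)\big]/\kappa(\pi).$$

This satisfies (A4) and (A6). By (8), it is everywhere at least $\varphi(\pi)$, with equality at $\xi_\pi\in B$. Thus $p(\pi,\tau)=\varphi(\pi)$.

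For the last assertion, suppose $p(\pi,\tau)=-|\pi-\bar\pi|$ for some $\tau$. Let $X$ be the set of minimizers in (2) at $(\bar\pi,\tau)$. The convex functions $V_\tau$ and $h(\bar\pi,\tau,\cdot)$ have constant sum on $X$, so both are affine there. For $\xi,\xi'\in X$ and $0\le\lambda\le1$, the function

$$\pi\mapsto\lambda h(\pi,\tau,\xi)+(1-\lambda)h(\pi,\tau,\xi')-h(\pi,\tau,\lambda\xi+(1-\lambda)\xi')$$

is nonnegative and vanishes at $\bar\pi$, so its gradient vanishes there. Hence $\nabla_\pi h(\bar\pi,\tau,\cdot)$ is affine on $X$. By [14, 10.31], the image of $X$ under this map is the generalized gradient of $p(\cdot,\tau)$ at $\bar\pi$, which is the unit ball of $\mathbb R^d$. Therefore $n\ge d$. □

**Theorem 3** (exact dependence on the horizon). *A function $\varphi:(0,\infty)\to\mathbb R$ has the form $p(\pi,\cdot)$ for a problem satisfying (A) if and only if it is semismooth. In that case one can take $n=2$, a terminal cost $h(\tau,\xi)$, and the fixed data*

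$$g=\delta_{[-1,1]\times\{0\}},\qquad L(x,v)=\tfrac12v_1^2+\delta_{\{1\}}(v_2).\tag{13}$$

*Proof.* Necessity is in Theorem 1. For the converse, we first note that jumps can be prescribed freely. Let $c:(0,\infty)\to\mathbb R$ be such that $\{|c|>\varepsilon\}$ is locally finite for each $\varepsilon>0$. Put $E_0=\{|c|>\frac12\}$ and $E_k=\{2^{-k-1}<|c|\le2^{-k}\}$ for $k\ge1$. For each $k$, choose intervals $[t,t+\delta_t]\subset[t,2t]$, for $t\in E_k$, that are nondegenerate and pairwise disjoint. Let $u_k$ pass linearly from $c(t)$ to 0 on each of them and vanish elsewhere. The series $\sum_k u_k$ converges uniformly. Its sum is right-continuous and regulated, with jump exactly $c(t)$ at each $t$.

Now let $\varphi$ be semismooth, and apply this to the positive parts of the jumps of its derivative. We obtain $\varphi=\varphi_1+\varphi_2$, where $\varphi_i$ is the primitive of a right-continuous regulated function $a_i$, with $a_1$ jumping only downward and $a_2$ only upward.

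On any compact interval, given $\varepsilon>0$, we have $a_2(t)\ge a_2(s)-\varepsilon$ whenever $t-s>0$ is small enough. Otherwise, offending pairs would accumulate at a downward jump. Integration gives

$$\varphi_2(t)\ge\varphi_2(s)+a_2(s)(t-s)-o(|t-s|),\tag{14}$$

uniformly on compact sets and for either order of $s$ and $t$. In the same way, $\varphi_1$ and $a_1$ satisfy (12).

The construction in Theorem 2, with $\tau$ in the role of $\pi$, gives $h_1(\tau,\xi_1)$ whose minimum over $\xi_1$ equals $\varphi_1(\tau)$ and is attained in $[-1,1]$. Next, (14) is condition (7) for the points $\xi_\tau=\tau$ and the functions $\ell_\tau(\xi)=\varphi_2(\tau)+a_2(\tau)(\xi-\tau)$. Proposition 2 therefore gives $h_2$ with $h_2(\tau,\tau)=\varphi_2(\tau)$.

The data (13) and $h=h_1(\tau,\xi_1)+h_2(\tau,\xi_2)$ satisfy (A). They force $x_2(\tau)=\tau$, while the first coordinate is governed by (11). Hence $p=\varphi_1+\varphi_2$. □

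In particular, for any distinct horizons $\tau_j$ and any numbers $c_j\to0$, the derivative of $p(\pi,\cdot)$ can be made to jump by exactly $c_j$ at $\tau_j$. The jumps can fail to be absolutely summable on every interval. Then $p(\pi,\cdot)$ is on no interval the sum of a $\mathcal C^1$ function and a difference of convex functions.

We now give up (A6). The idea of the next proof is that a proximal minimizer moves by only $o(\sqrt t)$ under a perturbation of size $t$. Convexity multiplies this quantity by the displacement of a true minimizer, which is $O(\sqrt t)$ under quadratic growth.

**Theorem 4** (semidifferentiability under quadratic growth). *Assume (A0)–(A5) and (A6′). Then $p$ is locally Lipschitz continuous. If (3) holds at $\bar z=(\bar\pi,\bar\tau)$ with $r=2$, then $p$ is semidifferentiable at $\bar z$, and $dp(\bar z)(z')=\max_{\sigma\in\Sigma}\sigma\cdot z'$, where*

$$\Sigma=\big\{\rho-(0,H(\bar\xi,\eta))\ \big|\ \eta\in\partial V_{\bar\tau}(\bar\xi),\ (\rho,-\eta)\in\partial h(\bar z,\bar\xi)\big\}.$$

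*Proof.* Let $z_1,z_2$ be near a given point, and let $(\xi_2,\eta_2)$ be optimal at $z_2$. Proposition 1 with $\eta_1=0$ supplies $\xi'$ with

$$|\xi'-\xi_2|\le C|z_2-z_1|,\qquad f(z_1,\xi')\le p(z_2)+C|z_2-z_1|.\tag{15}$$

By symmetry, $p$ is locally Lipschitz.

Let $z_k=\bar z+t_kz'$ with $t_k\searrow0$, and let $\xi_k$ minimize $f(z_k,\cdot)$. By (15), within distance $O(t_k)$ of $\xi_k$ there is a point where $f(\bar z,\cdot)\le p(\bar z)+O(t_k)$. Quadratic growth and convexity then give

$$|\xi_k-\bar\xi|=O(\sqrt{t_k}).\tag{16}$$

Let $\kappa$ be a Lipschitz constant for $h$ near $(\bar z,\bar\xi)$. Consider points $(z,\xi)$ and $(\hat z,\hat\xi)$ near $(\bar z,\bar\xi)$, with subgradients $\eta\in\partial V_\tau(\xi)$ and $\hat\eta\in\partial V_{\hat\tau}(\hat\xi)$ of norm at most $\kappa+1$. Let $(\rho,w)\in\partial h(z,\xi)$ and $\sigma=\rho-(0,H(\xi,\eta))$. Proposition 1, the Lipschitz continuity of $H$ and (A6′) yield a fixed $M$ such that

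$$f(\hat z,\hat\xi)\ge f(z,\xi)+\sigma\cdot(\hat z-z)+(w+\eta)\cdot(\hat\xi-\xi)-M\big(|\hat z-z|^2+|\hat\xi-\xi|^2\big).\tag{17}$$

Let $x_k$ minimize $f(z_k,\cdot)+(M+1)|\cdot-\bar\xi|^2$, and put $e_k=|x_k-\bar\xi|$. Comparison with $\xi_k$ shows that $e_k\le|\xi_k-\bar\xi|$. There are $\eta_k\in\partial V_{\tau_k}(x_k)$ and $w_k\in\partial_\xi h(z_k,x_k)$ with

$$w_k+\eta_k=-2(M+1)(x_k-\bar\xi).\tag{18}$$

A partial subgradient of a finite convex function extends to a full one. By (A6′), we therefore have $(\rho_k,w_k)\in\partial h(z_k,x_k)$ for some $\rho_k$. Along a subsequence, $(\rho_k,w_k,\eta_k)$ converges, and $\sigma_k=\rho_k-(0,H(x_k,\eta_k))$ tends to some $\bar\sigma\in\Sigma$.

For any $\sigma\in\Sigma$, we apply (17) in both directions:

$$\begin{aligned}f(z_k,x_k)&\ge p(\bar z)+t_k\,\sigma\cdot z'-Me_k^2-O(t_k^2),\\ p(\bar z)&\ge f(z_k,x_k)-t_k\,\sigma_k\cdot z'+(M+2)e_k^2-O(t_k^2).\end{aligned}$$

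Adding them gives $2e_k^2\le t_k(\sigma_k-\sigma)\cdot z'+O(t_k^2)$. This shows that $\bar\sigma$ maximizes $\sigma\cdot z'$ over $\Sigma$. With $\sigma=\bar\sigma$, it also gives $e_k=o(\sqrt{t_k})$. The two inequalities then yield

$$f(z_k,x_k)=p(\bar z)+t_k\,\bar\sigma\cdot z'+o(t_k).$$

Finally, the vector in (18) is a subgradient of the convex function $f(z_k,\cdot)$ at $x_k$. By (16),

$$0\le f(z_k,x_k)-p(z_k)\le2(M+1)\,e_k\,|\xi_k-x_k|=o(t_k).$$

Thus every sequence of difference quotients has a subsequence that converges to the asserted maximum. □

To show that the exponent 2 cannot be raised, fix $r>2$ and put $\theta=1/r$ and $I=[0,\frac12]$. The optimal terminal state will follow a $\theta$-Hölder curve, on which affine functions can detect the sign and size of a change in the parameter.

Call a function $w$ on $I\times I$ *representable* if

$$w(a,s)=U(a)\cdot(\zeta(s)-\zeta(a))$$

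for a bounded map $U$ and a $\theta$-Hölder curve $\zeta$, both taking values in some $\mathbb R^m$. By concatenating coordinates, finitely many representable functions can be represented with one curve. Their linear combinations are then representable too.

The next result fits infinitely many scales into finitely many coordinates. Reusing coordinates at widely separated scales is Assouad's device [1]. The correction $W$ below is analogous to the area term of a rough path [11].

**Proposition 3** (folding of scales). *Let $\theta<\gamma<1$, and let $T$ be a trigonometric polynomial, of any period, with $T(0)=0$. There are $C,c>0$ such that, for all integers $0\le j<N$, some representable $w$ satisfies*

$$\Big|w(a,s)-\sum_{k\ge0,\ k\equiv j\ (\mathrm{mod}\ N)}2^{-k\gamma}\,T(2^k(s-a))\Big|\le C\,2^{-cN}|s-a|^\gamma.$$

*Proof.* Put $\delta=s-a$. We use the elementary estimate

$$\sum_{k\ge0}2^{-k\alpha}\min\{1,2^k|\delta|\}\le C_\alpha|\delta|^\alpha\qquad(0<\alpha<1).\tag{19}$$

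The addition formulas give $T(x-y)=u(y)\cdot v(x)$ with bounded Lipschitz vector functions $u,v$. Let $k,l\ge0$ run through the residue class of $j$, and define

$$u_k(a)=2^{-k(\gamma-\theta)}u(2^ka),\qquad v_l(s)=2^{-l\theta}v(2^ls),$$

$$U=\sum_ku_k,\qquad Y=\sum_lv_l,\qquad W=\sum_{k<l}u_k\cdot v_l.$$

Set $w(a,s)=U(a)\cdot(Y(s)-Y(a))-(W(s)-W(a))$. Expanding, we find

$$w(a,s)=\sum_k2^{-k\gamma}T(2^k\delta)+\sum_{k>l}u_k(a)\cdot\big(v_l(s)-v_l(a)\big)+\sum_{k<l}\big(u_k(a)-u_k(s)\big)\cdot v_l(s).$$

Distinct indices differ by at least $N$. Summing first over the larger index and then using (19), we bound the second sum by $C2^{-N(\gamma-\theta)}|\delta|^\gamma$ and the third by $C2^{-N\theta}|\delta|^\gamma$.

By (19), $Y$ is $\theta$-Hölder and $w=O(|\delta|^\gamma)$. The definition of $w$ then shows that $W$ is $\theta$-Hölder. So $w$ is represented by the bounded map $(U,-1)$ and the curve $(Y,W)$. □

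From now on fix $\gamma$ with $\theta<\gamma<\frac12$. This choice is where $r>2$ is needed. Fix also a smooth function $b$ supported in $[\frac14,1]$ such that $\beta=b^2$ satisfies $\sum_{k\in\mathbb Z}\beta(2^kx)=1$ for $x>0$.

**Proposition 4** (affine detection of scales). *There is a constant $C_0$ such that, for each $\varepsilon>0$, the following exist: a $\theta$-Hölder curve $\zeta:I\to\mathbb R^m$, a constant $C_1$, and affine functions $\sigma_a$ and $\mu^\pm_{a,k}$ on $\mathbb R^m$ for $a\in I$ and $k\ge0$. They satisfy $|\nabla\mu_{a,k}^\pm|\le C_12^{k\gamma}$ and, for $s\in I$ and $x=2^k(s-a)$,*

$$C_0^{-1}|s-a|^{1/2}\le\sigma_a(\zeta(s))\le|s-a|^{1/2},\tag{20}$$

$$\beta(\pm x)\le\mu^\pm_{a,k}(\zeta(s))\le\beta(\pm x)+\varepsilon\big(|x|^{\gamma/2}+|x|^{1/2}\big).\tag{21}$$

*Proof.* Put $\delta=s-a$, and let $\alpha$ be $\gamma$ or $\frac12$. The sum $\sum_{k\ge0}2^{-k\alpha}(1-\cos2^k\delta)$ lies between two positive multiples of $|\delta|^\alpha$. The upper bound is (19), and the lower bound comes from a term with $\frac12\le2^k|\delta|\le1$. Apply Proposition 3 with exponent $\alpha$, sum over $j$, take $N$ large and rescale. This gives representable functions $w_\alpha$ with

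$$C_0^{-1}|\delta|^\alpha\le w_\alpha(a,s)\le|\delta|^\alpha.$$

Let $\varepsilon'=\varepsilon/(3+2C_0)$. There is a trigonometric polynomial $T\ge0$ with

$$|T(x)-\beta(x)|\le\varepsilon'|x|^\gamma\qquad(x\in\mathbb R).$$

To find it, choose $P>1$ with $P^{-\gamma}\le\varepsilon'/2$, and let $\tilde b$ be the $2P$-periodic function equal to $b$ on $[-P,P]$. Then $|\tilde b^2-\beta|\le\frac12\varepsilon'|x|^\gamma$. Approximate $\tilde b$ in $\mathcal C^1$ by a trigonometric polynomial that vanishes at 0, and let $T$ be its square. For a close enough approximation, $|T-\tilde b^2|\le\frac12\varepsilon'\min\{1,|x|\}\le\frac12\varepsilon'|x|^\gamma$.

Apply Proposition 3 to $T(\pm x)$, with $N$ so large that $C2^{-cN}\le\varepsilon'$, to obtain functions $w_j^\pm$ for $0\le j<N$. Represent these and the two $w_\alpha$ with one curve $\zeta$. For fixed $a$, each is then the restriction to the curve of an affine function whose gradient is bounded uniformly in $a$. With this understanding, define

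$$\sigma_a=w_{1/2},\qquad\mu^\pm_{a,k}=2^{k\gamma}\big(w^\pm_{k\bmod N}+2C_0\varepsilon'w_\gamma\big).$$

The gradient bound and (20) are immediate. On the curve, $2^{k\gamma}w^\pm_{k\bmod N}$ differs by at most $2\varepsilon'|x|^\gamma$ from

$$\beta(\pm x)+\sum_{i\ne0,\ k+iN\ge0}2^{-iN\gamma}\,T(\pm2^{iN}x).$$

Since $T\ge0$, the lower bound in (21) follows.

For the upper bound, use $T(y)\le C|y|^{\gamma/2}$ when $i>0$ and $T(y)\le C|y|^{1/2}$ when $i<0$. The terms of the sum are then at most $C2^{-iN\gamma/2}|x|^{\gamma/2}$ and $C2^{-|i|N(1/2-\gamma)}|x|^{1/2}$, respectively. For $N$ large enough, the sum is at most $\varepsilon'(|x|^{\gamma/2}+|x|^{1/2})$. As $|x|^\gamma\le|x|^{\gamma/2}+|x|^{1/2}$, this proves (21). □

**Proposition 5** (peak functions). *There are a $\theta$-Hölder curve $\zeta:I\to\mathbb R^m$ with convex hull $K$, a constant $M>0$, and lsc functions $f_a:I\times K\to\mathbb R$ for $a\in I$, uniformly bounded above, such that:*

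(a) *$f_a(a,\xi)\ge0$ for $\xi\in K$, and $f_a(s,\zeta(s))\le-\frac14|s-a|$ for $s\in I$;*

(b) *$f_a(s,\cdot)$ is convex, and $f_a(s,\xi)+M|\xi|^2$ is convex in $(s,\xi)$.*

*Proof.* Use Proposition 4, suppressing the index $a$. On $K$ we have $0\le\sigma\le1$ and $\mu_k^\pm\ge0$. Summing (21) and using (20), we get, for each integer $q\ge0$,

$$\sum_{k=0}^{q+5}\big(\mu_k^++\mu_k^-\big)\le1+C\varepsilon\big(1+2^{q/2}\sigma\big)\tag{22}$$

on the curve, where $C$ depends only on $\gamma$ and $C_0$. Both sides are affine, so (22) holds on $K$. Fix $\varepsilon=1/(6C)$.

With $t_\pm=\max\{\pm t,0\}$, define

$$F_q(t,\xi)=\tfrac32|t|-2\sum_{k=0}^{q+5}\Big[\min\{t_+,2^{-k}\}\,\mu_k^+(\xi)+\min\{t_-,2^{-k}\}\,\mu_k^-(\xi)\Big]+\tfrac18\Big(2^{1-q/2}\sigma(\xi)-2^{-q}\Big),$$

$$f_a(s,\xi)=\sup_{q\ge0}F_q(s-a,\xi)+e(s-a),\qquad e(t)=\tfrac18|t|^{2-2\gamma}.$$

The last term of $F_q$ is at most $\sigma^2/8$. Hence $f_a$ is lsc and uniformly bounded above. It is convex in $\xi$, since each $F_q$ is affine in $\xi$.

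*Argument for (a).* Since $F_q(0,\xi)\ge-2^{-q}/8$, we have $f_a(a,\xi)\ge0$. Now take $t=s-a$ and $\xi=\zeta(s)$.

If $2^{q+5}|t|\ge1$, then every $k$ with $\beta(2^k|t|)\ne0$ satisfies $0\le k\le q+5$ and $|t|\le2^{-k}$. By (20) and (21),

$$F_q\le\big(\tfrac32-2+\tfrac18\big)|t|=-\tfrac38|t|.$$

If $2^{q+5}|t|<1$, then $\sigma\le2^{-(q+5)/2}$. The last term of $F_q$ is at most $-2^{-q}/16\le-2|t|$, so $F_q\le-\frac12|t|$. Since $e(t)\le|t|/8$, assertion (a) follows.

*Argument for (b).* Fix $(t,\xi)$ with $\xi\in K$, and call $q$ *good* if $2^{q/2}\sigma(\xi)\le2$. The index 0 is good. If $q$ is not good, then $F_q(\cdot,\xi)\le F_{q-1}(\cdot,\xi)$, because $\mu_k^\pm\ge0$ and $2\lambda\sigma-\lambda^2$ increases with $\lambda$ for $\lambda\le\sigma$. So at this $\xi$ the supremum may be restricted to good indices.

Let $q$ be good, and let $S(u,\xi')$ be the right derivative of $F_q(\cdot,\xi')$ at $u$. The function $S(\cdot,\xi)$ is nondecreasing on each half-line. Its jump at 0 is $3-2\sum_{k=0}^{q+5}(\mu_k^++\mu_k^-)(\xi)$, which is nonnegative by (22). So it is nondecreasing on $\mathbb R$. Also $S(u,\cdot)$ is affine, and for $u\ne0$,

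$$|\nabla_\xi S(u,\cdot)|\le2C_1\sum_{k\ge0,\ 2^k|u|\le1}2^{k\gamma}\le C_2|u|^{-\gamma}.$$

For $t'\ne t$ and $R=\max\{|t|,|t'|\}$, the integral of $|u|^{-\gamma}$ between $t$ and $t'$ is at most a constant times $R^{-\gamma}|t'-t|$. Integrating $S(u,\xi')$ from $t$ to $t'$ therefore gives

$$F_q(t',\xi')\ge F_q(t,\xi')+S(t,\xi)(t'-t)-C_3R^{-\gamma}|t'-t|\,|\xi'-\xi|.$$

On the other hand, $\gamma<\frac12$ implies that for some $c>0$,

$$e(t')\ge e(t)+e'(t)(t'-t)+cR^{-2\gamma}|t'-t|^2.$$

Add these inequalities and take $M=C_3^2/(4c)$, which is independent of $a$, $q$, $t$ and $\xi$. We find that $F_q+e$ is bounded below by an affine function of $(t',\xi')$ minus $M|\xi'-\xi|^2$, with equality at $(t,\xi)$.

Consequently $F_q+e+M|\xi'|^2$ has an affine minorant that is exact at $(t,\xi)$. This holds for every good $q$ and every base point. So $f_a+M|\xi|^2$ is the supremum of its affine minorants, and it is convex. □

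We call a function $\phi$ *uniformly convex of order $r$* on a convex set if, for some $c>0$ and all $\xi,\xi'$ in that set,

$$\tfrac12\phi(\xi)+\tfrac12\phi(\xi')-\phi\big(\tfrac12(\xi+\xi')\big)\ge c|\xi-\xi'|^r.$$

**Theorem 5** (arbitrary values beyond quadratic growth). *For each $r>2$ there is an integer $m=m(r)$ with the following property. Let $n=m(d+1)$ and take the data (11). Every locally Lipschitz function $\varphi$ on $Z$ equals $p$ for some $h$ satisfying (A4) and (A6′). Moreover, each $h(z,\cdot)$ can be taken continuously differentiable and uniformly convex of order $r$ on bounded sets, with (3) holding at every $z$.*

*Proof.* Let $D=d+1$, and take $m,\zeta,K,M,f_a$ from Proposition 5. Choose $c>0$ with $c|\zeta(s)-\zeta(a)|^r\le|s-a|/8$ on $I\times I$.

First let $\varphi_0$ be $\frac18$-Lipschitz on $I^D$. For $z\in I^D$ and $\xi=(\xi^1,\dots,\xi^D)\in K^D$, put

$$G(z,\xi)=\sup_{a\in I^D}\Big\{\varphi_0(a)+\sum_{i=1}^D\big[f_{a_i}(z_i,\xi^i)+c|\xi^i-\zeta(a_i)|^r\big]\Big\}.$$

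The choice $a=z$ shows that $G(z,\xi)\ge\varphi_0(z)$. At $\xi_z=(\zeta(z_1),\dots,\zeta(z_D))$, the expression in braces is at most

$$\varphi_0(a)-\tfrac18\sum_i|z_i-a_i|\le\varphi_0(z).$$

Hence $\min G(z,\cdot)=\varphi_0(z)$, attained at $\xi_z$.

The function $G$ is finite and lsc, and $G+M|\xi|^2$ is jointly convex. By Clarkson's inequality, $|\cdot|^r$ is uniformly convex of order $r$. With a common constant, this property survives the addition of convex functions and the taking of suprema. So $G(z,\cdot)$ has it too.

Pass to the Moreau envelope

$$h_0(z,\xi)=\min_{\xi'\in K^D}\big\{G(z,\xi')+2M|\xi-\xi'|^2\big\}\qquad(\xi\in\mathbb R^n).$$

It is finite, convex and continuously differentiable in $\xi$ [14, 2.26], and it has the same minimum and minimizer as $G(z,\cdot)$. As in [8, Theorem 2], the identity

$$h_0(z,\xi)+2M|\xi|^2=\min_{\xi'\in K^D}\big\{G(z,\xi')+M|\xi'|^2+M|2\xi-\xi'|^2\big\}$$

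shows that the left side is jointly convex.

To check uniform convexity, take two points $\xi$ with difference $\Delta$, whose minimizers $\xi'$ have difference $\Delta'$. The midpoint gap of $h_0(z,\cdot)$ is at least $c'|\Delta'|^r+\frac M2|\Delta-\Delta'|^2$, for a fixed $c'>0$. One of $|\Delta'|$ and $|\Delta-\Delta'|$ is at least $|\Delta|/2$. So $h_0(z,\cdot)$ is uniformly convex of order $r$ on bounded sets.

For general $\varphi$, take a smooth diffeomorphism $\Phi$ of $\mathbb R^D$ onto the interior of $I^D$, and let $\tilde\varphi=\varphi\circ\Phi^{-1}$ on $\Phi(Z)$. Take a smooth, locally finite partition of unity $(\chi_j)_{j\ge1}$ on $\Phi(Z)$ with compact supports. Choose $\varepsilon_j>0$ such that $\varepsilon_j\chi_j\tilde\varphi$, extended by zero, is $2^{-j-3}$-Lipschitz. With $\kappa=\sum_j\varepsilon_j\chi_j$, the function $\varphi_0=\kappa\tilde\varphi$, extended by zero, is $\frac18$-Lipschitz. Construct $h_0$ for it and set

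$$h(z,\xi)=h_0(\Phi(z),R\xi)/\kappa(\Phi(z)),$$

where $R$ is so large that $K^D\subset RB$.

Lower-$\mathcal C^2$ functions are locally maxima of compact $\mathcal C^2$ families [14, 10.29]. They are therefore preserved by smooth changes of variables and by positive smooth factors, so $h$ satisfies (A6′). Its minimum over $\xi$ is $\varphi(z)$ and is attained in $B$. Hence $p=\varphi$. Finally, (3) follows from the uniform convexity of $h(z,\cdot)$ and from $V\ge0$. □

**Corollary** (the critical order of growth). *Let $r\ge1$. Among the problems of all state dimensions that satisfy (A0)–(A5) and (A6′), growth of order $r$ at a point guarantees semidifferentiability of $p$ there if and only if $r\le2$.*

*Proof.* For $r\le2$, condition (3) implies quadratic growth, and Theorem 4 applies. For $r>2$, apply Theorem 5 to the Lipschitz function $(\tau-1)\sin\log|\tau-1|$, extended by 0 at $\tau=1$. It has no one-sided derivative at that point. □
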